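# The Convergence Threshold of Newton–Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

With decoupled weight decay, Muon minimizes a smooth convex loss over a spectral-norm ball. The Newton–Muon optimizer of Du and Su multiplies the gradient by the inverse input second moment before orthogonalizing it, and is derived from a model in which all samples share one curvature matrix. In this paper, we ask what Newton–Muon converges to when the samples share this matrix only up to a relative error $\delta$. We show that it seeks an equilibrium of a game, and that its behavior changes exactly at
$$
\delta_\star=\frac{2\sqrt{\kappa}}{\kappa+1},
$$
where $\kappa$ is the condition number of the damped second moment. For $\delta<\delta_\star$, the equilibrium is unique and Newton–Muon converges to it with any momentum. For every $\delta>\delta_\star$, there is a weighted least-squares problem with a $6\times6$ weight matrix on which the iterates fail to converge from almost every initial state, under any vanishing nonsummable learning rates. In general dimension, finding an approximate equilibrium is then PPAD-hard. The same threshold governs convergence under Gaussian gradient noise without weight decay. Standard Muon converges on all of these problems.

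## 1 Introduction

Orthogonalizing the gradient of a weight matrix, as in Muon (Jordan et al., 2024), has become a standard way to train language models. Consider a layer $W\in\mathbb R^{m\times n}$ with inputs $Z=[z_1,\dots,z_N]$ and loss
$$
f(W)=\frac1N\sum_{i=1}^N L_i(Wz_i).
$$
Write $\operatorname{msgn}(G)=UV^\top$, where $U$ and $V$ hold the singular vectors in a compact SVD of $G$. Du and Su (2026) approximate every Hessian $\nabla^2L_i$ by one matrix $H$ and arrive at Newton–Muon. With weight decay $\lambda$ and ridge $\gamma$, its update is
$$
W\leftarrow(1-\lambda\eta)W-\eta\operatorname{msgn}\big(\nabla f(W)K^{-1}\big),\qquad K=ZZ^\top/N+\gamma I_n .
$$
They prove that the matrix sign here is a descent direction. They also obtain a condition-number-free rate in a single spike model with identity curvature, and report gains over Muon in GPT-2 pretraining.

However, a descent direction does not tell us where the method goes once weight decay or noise is present. Muon with weight decay is known to minimize $f$ subject to $\|W\|_{\rm op}\le1/\lambda$ (Chen et al., 2025). In Newton–Muon, the preconditioner acts on the gradient but not on the decay term, so that argument is unavailable. It is natural to ask what Newton–Muon converges to, and how far the answer depends on the curvature being shared.

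In this paper, we answer both questions. We measure the departure from shared curvature by a number $\delta$ such that
$$
(1-\delta)H\preceq\nabla^2L_i\preceq(1+\delta)H\qquad\text{for all } i. \tag{1}
$$
Any limit of Newton–Muon is an equilibrium of a game among the eigendirections of $K$. Let $\kappa$ be the condition number of $K$, and let $\delta_\star=2\sqrt\kappa/(\kappa+1)$. If $\delta<\delta_\star$, this game has one equilibrium and Newton–Muon finds it (Theorem 1).

Our main result is that this fails as soon as $\delta>\delta_\star$, for every ridge and every $\kappa>1$. The iterates need not converge even on least squares (Theorem 2). Tuning cannot repair this efficiently, since finding an approximate equilibrium by any method is PPAD-hard (Theorem 3). Thus one matrix multiplication turns the convex program solved by Muon into a problem as hard as computing Nash equilibria. Without weight decay, Gaussian gradient noise produces the same threshold (Theorem 4).

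The threshold can be small. The undamped condition numbers in Table 4 of Du and Su (2026) are all at least $2.34\times10^3$, which gives $\delta_\star<0.042$. The ridge raises $\delta_\star$, so it has a role beyond stabilizing the matrix inverse.

### 1.1 Structure of the Paper

Section 2 identifies the possible limits of Newton–Muon. Section 3 proves convergence below the threshold. Section 4 embeds networks of cube roots in least-squares problems, and deduces nonconvergence and hardness. Section 5 treats gradient noise. Section 6 draws conclusions about the ridge and lists what remains open.

### 1.2 Related Work

**Weight decay as a constraint.** Muon with weight decay is a Frank–Wolfe method on the spectral-norm ball (Pethick et al., 2025; Sfyraki and Wang, 2025), and its convergence to KKT points is proved by Chen et al. (2025). It is classical that scaling a gradient in one metric while enforcing a constraint in another can change the fixed points (Bertsekas, 1982). We know of no earlier analysis of this effect for Newton–Muon.

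**Nonconvergence of optimizers.** Reddi et al. (2018) give convex counterexamples for Adam. For Muon, failures have been studied with constant steps (Gonon et al., 2026), nonsmooth losses (Parshakova et al., 2026), and stochastic gradients (Do et al., 2026). The failures below are caused by the preconditioner, since Muon converges on the same instances.

**Monotone operators and games.** The equilibria that arise are the normalized equilibria of Rosen (1965). Hough (2026) proves that Frank–Wolfe iterations converge for monotone variational inequalities, and the underlying Lyapunov argument appears in Hofbauer and Sandholm (2009). Section 3 combines that argument with the angle criterion of Gustafson (1968) for products of positive operators. Those tools are not new. Our main contribution is the converse, for which we reduce from the Pure-Circuit problem of Deligkas et al. (2022).

## 2 Equilibria of Newton–Muon

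In this section, we state the iteration and describe the points to which it can converge.

### 2.1 Setting

Write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Let $\|\cdot\|$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_*$ be the Frobenius, spectral, and nuclear norms. Put
$$
K_0=ZZ^\top/N,\qquad K=K_0+\gamma I_n,\qquad F(W)=\nabla f(W)K^{-1}.
$$

**Assumption 1.** We have $K_0\succ0$ and $\gamma\geq0$. Each $L_i$ is twice continuously differentiable, and (1) holds everywhere for some $H\succ0$ and $\delta\in[0,1)$.

Rescaling $W$ and the learning rate changes neither $\kappa$ nor $\delta$, so we take $\lambda=1$ until Section 5. With momentum $\beta\in[0,1)$, the iteration is
$$
M_t=\beta M_{t-1}+(1-\beta)F(W_t),\qquad W_{t+1}=(1-\eta_t)W_t-\eta_t\operatorname{msgn}(M_t). \tag{2}
$$
We assume throughout that $\eta_t\in(0,1)$, $\eta_t\to0$, and $\sum_t\eta_t=\infty$. Sections 2 and 3 use only that $K\succ0$ commutes with $K_0$. They therefore cover Muon as the case $K=I_n$, in which $\delta_\star=1$.

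### 2.2 Limits of the Iteration

Let $\mathbb B=\{W:\|W\|_{\rm op}\le1\}$, and define the gap
$$
\Gamma(W)=\langle F(W),W\rangle+\|F(W)\|_*=\max_{V\in\mathbb B}\langle F(W),W-V\rangle .
$$
It is nonnegative on $\mathbb B$. For Muon, it is the KKT score of Chen et al. (2025). We call $W\in\mathbb B$ an *equilibrium* if $\Gamma(W)=0$.

**Proposition 1.** *If the iterates (2) converge, their limit is an equilibrium.*

*Proof of Proposition 1.* Since $\|W_{t+1}\|_{\rm op}-1\le(1-\eta_t)(\|W_t\|_{\rm op}-1)$, the iterates are bounded and their limit points lie in $\mathbb B$. If $W_t\to W$, then $M_t\to F(W)$, so
$$
\langle F(W),\operatorname{msgn}(M_t)+W_t\rangle\to\Gamma(W).
$$
After multiplication by $\eta_t$, these terms telescope to the finite sum $\langle F(W),W_0-W\rangle$. Since $\sum_t\eta_t=\infty$, we get $\Gamma(W)=0$. ∎

To explain the name, let $e_1,\dots,e_n$ be orthonormal eigenvectors of $K$, with eigenvalues $k_j$. Player $j$ controls $We_j$ and pays $f(W)$, and all players share the constraint $W\in\mathbb B$. At an equilibrium, every feasible deviation $D=we_j^\top$ satisfies
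$$
\langle\nabla f(W),D\rangle=k_j\langle F(W),D\rangle\ge0,
$$
so no player can improve alone. The condition $\Gamma=0$ defines Rosen's normalized equilibrium with weights $1/k_j$. Equal weights give the constrained minimizer of $f$, but unequal weights generally do not.

The next lemma describes the limit points without assuming convergence.

**Lemma 1.** *Every limit point of (2) equals $X(0)$ for a Lipschitz path $X:\mathbb R\to\mathbb B$ such that, almost everywhere,*
$$
\dot X=-Q-X,\qquad Q\in\mathbb B,\qquad \langle F(X),Q\rangle=\|F(X)\|_* . \tag{3}
$$

*Proof of Lemma 1.* The momentum error $E_t=M_t-F(W_t)$ satisfies
$$
E_{t+1}=\beta\big(E_t+F(W_t)-F(W_{t+1})\big). \tag{4}
$$
The iterates are bounded and their increments vanish, so $E_t\to0$. With $Q_t=\operatorname{msgn}(M_t)$, it follows that $\langle F(W_t),Q_t\rangle-\|F(W_t)\|_*\to0$.

Interpolate the iterates linearly, giving step $t$ the duration $\eta_t$. Center this Lipschitz path at times along which $W_t$ tends to the given limit point. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a path $X$ in $\mathbb B$, and the derivatives converge weakly in $L^2_{\rm loc}$. Hence the step functions $Q_t$ converge weakly to $Q=-\dot X-X$. Convexity gives $Q\in\mathbb B$. The last identity passes to the limit because the values of $F$ converge locally uniformly. ∎

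We will combine this with an elementary fact. If a bounded Lipschitz function $h$ on $\mathbb R$ satisfies $\dot h\le-h$ almost everywhere, then $h(0)\le e^{-s}h(-s)$ for all $s>0$, and so $h(0)\le0$.

## 3 Convergence Analysis of Newton–Muon: Below the Threshold

The constant $\delta_\star$ comes from the Kantorovich inequality. Let $P$ be self-adjoint with spectrum in $[a,\kappa a]$, where $a>0$. Then $(P-aI)(\kappa aI-P)\succeq0$, which gives
$$
\langle Px,x\rangle\ge\frac{\|Px\|^2+\kappa a^2\|x\|^2}{(1+\kappa)a}\ge\delta_\star\|Px\|\,\|x\|. \tag{5}
$$

**Lemma 2.** *Under Assumption 1 with $\delta\le\delta_\star$, the map $F$ is Lipschitz with constant $\Lambda=3\lambda_{\max}(H)$, and*
$$
\langle F(W)-F(V),W-V\rangle\ge\mu\|W-V\|^2,\qquad \mu=\Big(1-\frac{\delta}{\delta_\star}\Big)\lambda_{\min}(H)\,\lambda_{\min}(K_0K^{-1}).
$$

*Proof of Lemma 2.* Let $\langle E,D\rangle_\circ=\operatorname{tr}(HEK_0D^\top)$, with norm $\|\cdot\|_\circ$. By (1) and the Cauchy–Schwarz inequality,
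$$
\big|\nabla^2f(W)[E,D]-\langle E,D\rangle_\circ\big|\le\delta\|E\|_\circ\|D\|_\circ . \tag{6}
$$
Also, $\langle E,F'(W)D\rangle=\nabla^2f(W)[EK^{-1},D]$. The map $D\mapsto DK^{-1}$ is self-adjoint for $\langle\cdot,\cdot\rangle_\circ$ and has condition number $\kappa$. Thus (5) and (6) give
$$
\langle D,F'(W)D\rangle\ge(1-\delta/\delta_\star)\langle DK^{-1},D\rangle_\circ\ge\mu\|D\|^2 .
$$
Since $K_0\preceq K$, inequality (6) also gives
$$
|\langle E,F'(W)D\rangle|\le\lambda_{\max}(H)(1+\delta\sqrt\kappa)\|E\|\|D\|,
$$
and $\delta\sqrt\kappa<2$. Integrating along the segment from $V$ to $W$ completes the proof. ∎

Only (6) was used, so the lemma also applies to token-coupled losses that satisfy it.

**Theorem 1 (Convergence).** *Under Assumption 1 with $\delta\le\delta_\star$, every limit point of (2) is an equilibrium. If $\delta<\delta_\star$, the equilibrium is unique, and (2) converges to it for every initial state and every $\beta\in[0,1)$.*

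*Proof of Theorem 1.* Take a path from Lemma 1, and write $F_s=F(X(s))$. For almost every $s$, the nonnegative function $s'\mapsto\|F_{s'}\|_*-\langle F_{s'},Q(s)\rangle$ vanishes and is differentiable at $s'=s$. Hence $\frac{d}{ds}\|F_s\|_*=\langle\dot F_s,Q(s)\rangle$. By (3) and Lemma 2,
$$
\frac{d}{ds}\Gamma(X)=\langle\dot F_s,X+Q\rangle+\langle F_s,\dot X\rangle=-\langle\dot F_s,\dot X\rangle-\Gamma(X)\le-\Gamma(X).
$$
Therefore $\Gamma(X(0))=0$. Two equilibria $W$ and $V$ satisfy $\langle F(W)-F(V),W-V\rangle\le0$, so they coincide when $\mu>0$. A bounded sequence with one limit point converges. ∎

Below the threshold, the equilibrium is also easy to compute. Let $\Pi$ be the projection onto $\mathbb B$, which clips singular values at one. By Lemma 2, the map $W\mapsto\Pi(W-\mu\Lambda^{-2}F(W))$ contracts by the factor $(1-\mu^2/\Lambda^2)^{1/2}$, and its fixed point is the equilibrium. Starting from zero, $O(\Lambda^2\mu^{-2}\log(n/\varepsilon))$ iterations locate it to within $\varepsilon$.

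One guarantee holds on both sides of the threshold. In the long run, Newton–Muon does at least as well as Muon would with its weight decay multiplied by $1/\delta_\star$.

**Proposition 2.** *Under Assumption 1,*
$$
\limsup_{t\to\infty}f(W_t)\le\min_{\|V\|_{\rm op}\le\delta_\star}f(V).
$$
*The radius $\delta_\star$ cannot be increased, even when $\delta=0$.*

*Proof of Proposition 2.* Along a path from Lemma 1, let $F(X)=\sum_i\alpha_iu_iv_i^\top$ be a compact SVD. By (3), $Q^\top u_i=v_i$. The gradient is $G=\sum_i\alpha_iu_i(Kv_i)^\top$, so (5) gives
$$
\langle G,Q\rangle=\sum_i\alpha_iv_i^\top Kv_i\ge\delta_\star\sum_i\alpha_i\|Kv_i\|\ge\delta_\star\|G\|_* .
$$
For $\|V\|_{\rm op}\le\delta_\star$, convexity yields $\frac d{ds}f(X)\le\langle G,V-X\rangle\le f(V)-f(X)$. Hence $f(X(0))\le f(V)$.

For sharpness, take $m=1$ and a unit vector $v$ with $v^\top Kv=\delta_\star\|Kv\|$. One such vector combines the top and bottom eigenvectors of $K$ in the ratio $1:\sqrt\kappa$. The loss $f(W)=\frac\rho2WK_0W^\top-WKv$ satisfies Assumption 1 with $\delta=0$. As $\rho\to0$, its equilibrium tends to $v^\top$, where the loss tends to $-\delta_\star\|Kv\|$. The minimum over a ball of radius $R$ tends to $-R\|Kv\|$, which is smaller if $R>\delta_\star$. ∎

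## 4 Convergence Analysis of Newton–Muon: Above the Threshold

Loss of monotonicity does not by itself imply nonconvergence or hardness. We first use it to build a $2\times2$ block whose rotation angle behaves like the cube root of an external input. The cube root has infinite slope at zero, so arbitrarily weak couplings between blocks determine the equilibrium. This is why the construction works arbitrarily close to $\delta_\star$.

Fix $\sigma_1>\sigma_2>0$ and $\gamma\ge0$. In every instance below, $K_0$ has eigenvalues $\sigma_1$ and $\sigma_2$, so $\kappa=(\sigma_1+\gamma)/(\sigma_2+\gamma)$. Fix also $\delta\in(\delta_\star,1)$.

Rescaling the inputs and the ridge, and undoing the rescaling inside $L_i$, only multiplies $F$ by a positive constant. We may thus assume $\sigma_1+\gamma=1+\tau$ and $\sigma_2+\gamma=1-\tau$, so that $\delta_\star^2=1-\tau^2$. Choose a rational $r$ with $1<r<\delta/\delta_\star$, and set
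$$
p=r-1,\qquad \omega=\frac{\sigma_1}{\kappa\sigma_2}\ge1,\qquad \nu=\frac12\Big(p+r+\frac{\omega+\omega^{-1}}2\Big).
$$

### 4.1 A Cube-Root Block

We write a $2\times2$ matrix as $X=aI+xJ+bT+yS$, where
$$
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad T=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad S=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$
Put $X^+=(a,x)$ and $X^-=(b,y)$. The singular values of $X$ are $\big||X^+|\pm|X^-|\big|$. Therefore
$$
\|X\|_{\rm op}=|X^+|+|X^-|,\qquad\|Y\|_*=2\max\{|Y^+|,|Y^-|\},\qquad\langle X,Y\rangle=2(X^+\!\cdot Y^++X^-\!\cdot Y^-).
$$
It follows that if $\|X\|_{\rm op}\le1$, $Y\ne0$, and $\langle X,Y\rangle+\|Y\|_*=0$, then
$$
\|X\|_{\rm op}=1,\qquad X^\pm=-t_\pm Y^\pm\ \text{ with }t_\pm\ge0,\qquad X^-=0\ \text{ if }|Y^-|<|Y^+|. \tag{7}
$$

Define the linear map
$$
\mathcal B(D)=\begin{pmatrix}\omega D_{11}+r(1-\tau)D_{22}&D_{12}+r(1+\tau)D_{21}\\ D_{21}+r(1-\tau)D_{12}&\omega^{-1}D_{22}+r(1+\tau)D_{11}\end{pmatrix}.
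$$
For scalars $u$ and $v$, put
$$
Y(X,u,v)=\mathcal B(X-I)-pI-uJ+vS,\qquad g(X,u,v)=\langle Y,X\rangle+\|Y\|_* .
$$
Finally, let $\varphi(x)=2x\big((1-x^2)^{-1/2}-1\big)$. This function has the sign of $x$, and it satisfies $|\varphi(x)|\ge|x|^3$ and $\varphi(x)=x^3+O(x^5)$.

**Lemma 3.** *There is $u_0>0$ such that the following hold for $|u|,|v|\le u_0$ and $\|X\|_{\rm op}\le1$.*

*(a) If $g(X,u,v)=0$, then $X=\sqrt{1-x^2}\,I+xJ$, with $|x|\le1/4$ and $\nu\varphi(x)=u$.*

*(b) For every $\zeta>0$ there is $\varepsilon_0>0$ such that $g(X,u,v)\le\varepsilon_0$ implies $|x|\le1/2$, $|y|\le\zeta$, and $|\varphi(x)-u/\nu|\le\zeta$.*

*Proof of Lemma 3.* The diagonal entries of $X-I$ are nonpositive, so those of $Y$ are at most $-p$. The coefficients of $I$, $J$, and $S$ in $Y$ are
$$
Y_I=-p-\ell,\qquad Y_J=-px-r\tau y-u,\qquad Y_S=(1+r)y+r\tau x+v, \tag{8}
$$
where $\ell=-\frac12\operatorname{tr}\mathcal B(X-I)\ge0$. Suppose that $g=0$. By (7), we have $a\ge0$ and $aY_J=xY_I$, that is,
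$$
a(r\tau y+u)=x\big(p(1-a)+\ell\big). \tag{9}
$$

First let $u=v=0$. The relation $y=-t_-Y_S$ shows that $y$ is a nonpositive multiple of $x$. Multiplying (9) by $x$ then gives $px^2(1-a)\le0$. Since $a^2+x^2\le1$, this forces $x=0$, and hence $y=0$. Now $Y$ is diagonal and negative definite, so $X=I$.

By compactness, if $u_0$ is small, every zero of $g$ with $|u|,|v|\le u_0$ has $X$ close to $I$. Then $Y$ is close to $-pI$, and (7) gives $b=y=0$ and $a=\sqrt{1-x^2}$. In this case $\ell=(1-a)\big(r+(\omega+\omega^{-1})/2\big)$, and (9) becomes $u=\nu\varphi(x)$. This proves (a).

If (b) failed, a convergent sequence of counterexamples with $g\to0$ would contradict (a). ∎

The block responds to $u$ and ignores $v$. This lets us create one-way couplings although the Hessian of $f$ is symmetric: each coupling acts through $u$, and its reaction is absorbed by $v$.

### 4.2 Networks of Blocks

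Take $m=n=2d$, and divide $W$ into $2\times2$ blocks $W_{jl}$. Let $x_j$ and $y_j$ be the coefficients of $J$ and $S$ in $W_{jj}$. The subscript "off" denotes a matrix with its diagonal blocks set to zero. A *network* is a pair $A\in\mathbb R^{d\times d}$, $c\in\mathbb R^d$ with
$$
A_{jj}=0,\qquad\sum_l|A_{jl}|+|c_j|\le1,\qquad\sum_l|A_{lj}|\le2\qquad\text{for all }j.
$$

**Lemma 4.** *Let $\rho>0$ be sufficiently small, independently of $d$. For every network, there is a weighted least-squares loss that satisfies Assumption 1 and has the following properties.*

*(a) $F(W)_{jj}=Y(W_{jj},u_j,v_j)$, where*
$$
u_j=\nu\rho^2\sum_lA_{jl}(x_l+y_l/\tau)+\nu\rho^3c_j,\qquad v_j=-\nu\rho^2\sum_lA_{lj}(y_l+x_l/\tau).
$$

*(b) $F(W)_{\rm off}$ is a linear function of $W_{\rm off}$, and $\langle F(W)_{\rm off},W_{\rm off}\rangle\ge\|W_{\rm off}\|^2/(2\omega)$.*

*(c) For $W\in\mathbb B$, we have $|u_j|,|v_j|\le u_0$ and*
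$$
\Gamma(W)\ge\sum_jg(W_{jj},u_j,v_j)+\frac{\|W_{\rm off}\|^2}{2\omega},
$$
*where every term on the right is nonnegative.*

*Proof of Lemma 4.* Put
$$
\hat K_0=\operatorname{diag}(\sigma_1,\sigma_2),\qquad\hat K=I+\tau T,\qquad\hat H=\operatorname{diag}\Big(\frac{1-\tau}{\sigma_2},\frac{1+\tau}{\sigma_1}\Big).
$$
The inputs are the $4^d$ vectors $z=(z^1,\dots,z^d)$ with $z^j=(\pm\sqrt{\sigma_1},\pm\sqrt{\sigma_2})$. Thus $K_0$ and $K$ are block diagonal, with blocks $\hat K_0$ and $\hat K$. Let $H$ be block diagonal with blocks $\hat H$, and let $\chi_j$ be the product of the two signs in $z^j$. For an output $o=(o^1,\dots,o^d)$, define
$$
\begin{aligned}
L_z(o)={}&\frac12\sum_j\big\langle o^j,\big(\hat H+r\delta_\star\chi_j\hat H^{1/2}S\hat H^{1/2}\big)o^j\big\rangle\\
&-\frac{\nu\rho^2}{2\tau}\sum_{j,l}A_{jl}\,\langle o^j,J\hat K\hat K_0^{-1}z^j\rangle\,\langle o^l,S\hat K\hat K_0^{-1}z^l\rangle+\langle o,Pz\rangle .
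\end{aligned}
$$
Here $P$ is block diagonal and is determined by $P_{jj}\hat K_0\hat K^{-1}=-\mathcal B(I)-pI-\nu\rho^3c_jJ$.

The Hessian of the first sum lies between $(1-r\delta_\star)H$ and $(1+r\delta_\star)H$. That of the second has spectral norm $O(\rho^2)$ uniformly in $d$, because $\|A\|_{\rm op}\le\sqrt2$. Since $r\delta_\star<\delta$, Assumption 1 holds for small $\rho$. Each $L_z$ is then a positive definite quadratic, that is, a weighted squared error up to a constant.

Now substitute $o=Wz$ and average over $z$. The average of $\chi_jzz^\top$ is $\sqrt{\sigma_1\sigma_2}\,S$ in block $(j,j)$ and zero elsewhere. Also, $\sqrt{\sigma_1\sigma_2}\,\hat H^{1/2}S\hat H^{1/2}=\delta_\star S$. The first sum therefore contributes
$$
\hat HW_{jl}\hat K_0\hat K^{-1}+\mathbf 1_{\{j=l\}}\,r(1-\tau^2)SW_{jj}S\hat K^{-1}
$$
to $F(W)_{jl}$. For $j=l$, this is $\mathcal B(W_{jj})$. For $j\ne l$, it multiplies the four entries of $W_{jl}$ by $\omega,1,1,\omega^{-1}$.

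In the second sum, expand $o^j=\sum_kW_{jk}z^k$ and $o^l=\sum_{k'}W_{lk'}z^{k'}$. Since $j\neq l$, parity leaves only $(k,k')=(j,l)$ and $(k,k')=(l,j)$. The first choice gives
$$
-\frac{\nu\rho^2}{2\tau}\sum_{j,l}A_{jl}\langle W_{jj},J\hat K\rangle\langle W_{ll},S\hat K\rangle .
$$
We have $J\hat K=J+\tau S$ and $S\hat K=S+\tau J$, so the two inner products are $2(x_j+\tau y_j)$ and $2(y_l+\tau x_l)$. Differentiating, multiplying by $\hat K^{-1}$, and adding the contribution of $P$ proves (a).

The second choice gives bilinear forms in $(W_{jl},W_{lj})$ with coefficients $O(\rho^2)$. This proves (b) for small $\rho$.

On $\mathbb B$, we have $\|W_{jj}\|_{\rm op}\le1$. Hence $u_j,v_j=O(\rho^2)$, and each $g(W_{jj},u_j,v_j)$ is nonnegative. Part (c) now follows from (a), (b), and the pinching inequality $\|F\|_*\ge\sum_j\|F_{jj}\|_*$. ∎

Only moments of the signs up to order four were used. A four-wise independent family of signs therefore gives the same $f$ and $K$ with polynomially many samples. When $\gamma=0$, the shared curvature is simply $H=I$.

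### 4.3 Nonconvergence

Our first network is the familiar ring oscillator made of three inverters.

**Theorem 2 (Nonconvergence).** *For every $\delta\in(\delta_\star,1)$, there is a weighted least-squares loss on $\mathbb R^{6\times6}$ that satisfies Assumption 1 and has the following property. For every $\beta\in[0,1)$ and every learning-rate sequence as in Section 2.1, the iterates (2) have no limit for Lebesgue-almost every $(W_0,M_{-1})$.*

The last two steps of the proof follow the pattern of saddle-avoidance arguments such as that of Panageas et al. (2019).

*Proof of Theorem 2.* Apply Lemma 4 with $d=3$, $c=0$, and $(Ax)_j=-x_{j-1}$, where indices are taken modulo three.

*Step 1: the only possible limit is $I_6$.* By Lemmas 3 and 4, an equilibrium is block diagonal, with rotation blocks that satisfy $\varphi(x_j)=-\rho^2x_{j-1}$. Signs cannot alternate around a cycle of length three, so $x=0$. Proposition 1 gives the claim.

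*Step 2: this point is unstable.* We have $F(I_6)=-pI_6$, so $W\mapsto-\operatorname{msgn}(F(W))-W$ is smooth near $I_6$. Writing $\operatorname{skew}(D)=(D-D^\top)/2$, its derivative there is
$$
\mathcal JD=-p^{-1}\operatorname{skew}(F'D)-D .
$$
This map preserves the skew matrices and acts as $-1$ on the quotient by them. The skew matrices split into two invariant subspaces.

- On those with zero diagonal blocks, Lemma 4(b) gives $\langle\mathcal JD,D\rangle\le-\|D\|^2$.
- On the matrices $\operatorname{diag}(x_1J,x_2J,x_3J)$, formula (8) shows that $\mathcal J$ acts as $(\nu\rho^2/p)A$. The eigenvalues of $A$ are $-1$ and $e^{\pm i\pi/3}$.

Hence $\mathcal J$ has no eigenvalue on the imaginary axis, and it has two with positive real part. Split $D=D^{\rm u}+D^{\rm s}$ into its unstable and stable components, and define the quadratic form
$$
\Phi(D)=2\int_0^\infty\big(\|e^{-s\mathcal J}D^{\rm u}\|^2-\|e^{s\mathcal J}D^{\rm s}\|^2\big)\,ds .
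$$
Then $\langle\nabla\Phi(D),\mathcal JD\rangle=2\|D^{\rm u}\|^2+2\|D^{\rm s}\|^2\ge\|D\|^2$, and $\Phi(D_0)>0$ for some $D_0$.

*Step 3: the states that stay near it form a null set.* Use $(W_t,E_t)$ as the state, where $E_t=M_t-F(W_t)$. Suppose that two runs stay in a ball $\mathcal U$ around $(I_6,0)$ for all $t\ge t_0$. Let $(\Delta_t,\Theta_t)$ be their difference. By smoothness and (4),
$$
\begin{aligned}
\|\Delta_{t+1}-\Delta_t-\eta_t\mathcal J\Delta_t\|&\le\eta_t\big(\zeta\|\Delta_t\|+C\|\Theta_t\|\big),\\
\|\Theta_{t+1}\|&\le\beta\|\Theta_t\|+C\eta_t\big(\|\Delta_t\|+\|\Theta_t\|\big).
\end{aligned}
$$
Here $\zeta\to0$ as $\mathcal U$ shrinks, and $C$ denotes constants depending only on the instance. For $\Psi_t=\Phi(\Delta_t)-\|\Theta_t\|^2$, we obtain
$$
\Psi_{t+1}-\Psi_t\ge\eta_t(1-C\zeta-C\eta_t)\|\Delta_t\|^2-C\eta_t\|\Delta_t\|\|\Theta_t\|+(1-\beta^2-C\eta_t)\|\Theta_t\|^2 .
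$$
If $\mathcal U$ is small and $t_0$ is large, the right side is at least $\frac12\eta_t\|\Delta_t\|^2\ge\eta_t\Psi_t/C$. Thus $\Psi_{t_0}>0$ would force $\Psi_t\to\infty$, which is impossible in $\mathcal U$.

It follows that the set of states at time $t_0$ whose runs stay in $\mathcal U$ meets each line in the direction $(D_0,0)$ at most once. This set is Borel, so it is null by Fubini's theorem. When $\beta=0$, we have $E_t=0$, and the same argument applies in the space of $W$ alone. Every convergent run belongs to such a set for some integer $t_0$.

*Step 4: preimages of null sets are null.* If $\beta>0$, each of the two updates in (2) fixes one variable and is an invertible affine map of the other. The claim follows from Fubini's theorem.

If $\beta=0$, note that $F$ is an affine bijection. The step map is analytic on each of the connected sets $\{\pm\det F>0\}$, whose union has full measure. Along any ray of invertible values of $F$, its derivative tends to $(1-\eta_t)$ times the identity at infinity. Its Jacobian determinant is therefore nonzero almost everywhere, and the claim follows from the inverse function theorem.

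A countable union over $t_0$ completes the proof. ∎

### 4.4 Computational Hardness

We next show that no other algorithm can find the equilibria efficiently, unless every problem in PPAD can be solved in polynomial time.

A Pure-Circuit instance consists of nodes and gates, with each node the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to every node, subject to the following rules.

- A NOT gate whose input is in $\{0,1\}$ outputs its negation.
- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete, even when every node is the input of exactly one gate (Deligkas et al., 2022, Corollary 2.3).

**Theorem 3 (Hardness).** *Fix rational $\sigma_1>\sigma_2>0$ and $\gamma\ge0$, and fix $\delta\in(\delta_\star,1)$. There is a constant $\varepsilon_0>0$ for which the following problem is PPAD-hard. Given $K$ and the rational coefficients of a weighted least-squares loss $f$ that satisfies Assumption 1 with these parameters, find $W\in\mathbb B$ with $\Gamma(W)\le\varepsilon_0$.*

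*Proof of Theorem 3.* We first show that a small gap solves any network approximately. Fix a small rational $\rho$ in Lemma 4. Choose $\zeta$ with $\zeta(1+\rho^2/\tau)\le0.01\rho^3$, and take $\varepsilon_0$ from Lemma 3(b). None of these constants depends on the network.

Suppose that $W\in\mathbb B$ and $\Gamma(W)\le\varepsilon_0$, and put $\xi=x/\rho$. Lemmas 3 and 4 give
$$
\big|\rho^{-3}\varphi(\rho\xi_j)-(A\xi+c)_j\big|\le0.01 .
$$
Since $|\varphi(x)|\ge|x|^3$, the number $R=\max_j|\xi_j|$ satisfies $R^3\le\max\{R,1\}+0.01$. Hence $R\le1.01$. As $\varphi(x)=x^3+O(x^5)$, a sufficiently small initial choice of $\rho$ ensures
$$
|\xi_j|\le1.01,\qquad|\xi_j^3-(A\xi+c)_j|\le0.02 . \tag{10}
$$

Given a circuit, create three blocks $w',w'',w$ for each node $w$. Set $(A\xi+c)_{w''}=\xi_{w'}$ and $(A\xi+c)_w=\xi_{w''}$. Define $\theta_w=(A\xi+c)_{w'}$ from the gate that outputs $w$:

| Gate | Inputs | $\theta_w$ |
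|---|---|---|
| NOT | $i$ | $-\xi_i$ |
| NOR | $i,k$ | $-(\xi_i+\xi_k+1)/3$ |
| PURIFY, first output | $i$ | $(2\xi_i+1)/3$ |
| PURIFY, second output | $i$ | $(2\xi_i-1)/3$ |

This is a network, because each node feeds only one gate. The coefficients of the resulting $f$ are rational and can be computed in polynomial time from the proof of Lemma 4.

Assign $w$ the value $1$ if $\xi_w\ge0.9$, the value $0$ if $\xi_w\le-0.9$, and $\bot$ otherwise. If $\theta_w\ge1/4$, then (10) gives in turn $\xi_{w'}\ge0.6$, $\xi_{w''}\ge0.8$, and $\xi_w\ge0.9$. Symmetrically, $\theta_w\le-1/4$ gives $\xi_w\le-0.9$.

It remains to check the gates.

- A NOT gate with input in $\{0,1\}$ has $|\theta_w|\ge0.9$, with the required sign.
- A NOR gate has $\theta_w\ge0.8/3$ if both inputs are $0$, and $\theta_w\le-0.89/3$ if some input is $1$.
- One output of a PURIFY gate always has $|\theta_w|\ge1/3$. If the input is in $\{0,1\}$, both outputs have $|\theta_w|\ge0.8/3$, with the sign of $\xi_i$.

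All these magnitudes exceed $1/4$, so the assignment solves the circuit. ∎

## 5 Newton–Muon under Gradient Noise

We now remove weight decay and momentum, and show that noise leads to the same threshold. Let $f$ be quadratic with minimizer $W^\star$, and consider
$$
W_{t+1}=W_t-\eta_t\operatorname{msgn}\big((\nabla f(W_t)+\Xi_t)K^{-1}\big),\qquad\eta_t=\frac{\eta}{(t+1)^q},\quad\tfrac12<q\le1. \tag{11}
$$
The $\Xi_t$ are independent copies of a centered Gaussian matrix $\Xi$ with nondegenerate covariance.

The function $\phi(Y)=\mathbb E\|Y+\Xi K^{-1}\|_*$ is smooth and even, has bounded Hessian, and satisfies $\phi(Y)\ge\|Y\|_*$. It is also strictly convex. Otherwise the nuclear norm would be affine on every translate of some segment, including the translate centered at zero. The mean of the matrix sign in (11) is $\nabla\phi(F(W_t))$, which therefore vanishes only at $W^\star$.

**Lemma 5.** *Let $m=n=2$. If the derivative of $W\mapsto\nabla\phi(F(W))$ at $W^\star$ has an eigenvalue with negative real part, then from every $W_0$ the iterates (11) almost surely have no limit.*

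*Proof of Lemma 5.* The martingale part of (11) converges because $\sum_t\eta_t^2<\infty$. Since $\sum_t\eta_t=\infty$, the only possible limit is $W^\star$.

Theorem 1 of Pemantle (1990) applies to stochastic approximations with these learning rates and a smooth mean field. It states that convergence to a linearly unstable zero has probability zero, provided that near this zero the centered noise is bounded and the expected positive part of its component in every unit direction is bounded away from zero.

Here the matrix sign has full support on the orthogonal group $O(2)$, whose affine hull is $\mathbb R^{2\times2}$. The required lower bound follows by continuity and compactness. ∎

**Theorem 4 (Gradient noise).** *Under Assumption 1 with $\delta<\delta_\star$, the iterates (11) converge to $W^\star$ almost surely. For every $\sigma_1>\sigma_2>0$, $\gamma\ge0$, and $\delta\in(\delta_\star,1)$, there are a $2\times2$ instance satisfying Assumption 1 and a noise covariance for which, from every $W_0$, they almost surely have no limit.*

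*Proof of Theorem 4.* Let $\delta<\delta_\star$, and put $Y_t=F(W_t)$. Since $F$ is affine, Lemma 2 gives
$$
\mathbb E[\phi(Y_{t+1})\mid W_t]\le\phi(Y_t)-\mu\eta_t\|\nabla\phi(Y_t)\|^2+C\eta_t^2 .
$$
By the supermartingale convergence theorem, almost surely $\phi(Y_t)$ converges and $\sum_t\eta_t\|\nabla\phi(Y_t)\|^2<\infty$. Thus $Y_t$ is bounded and a subsequence tends to zero. It follows that $\phi(Y_t)\to\phi(0)$, so $Y_t\to0$ and $W_t\to W^\star$.

For $\delta>\delta_\star$, apply Lemma 4 with $d=1$, so that $F'=\mathcal B$. Let
$$
\Xi K^{-1}=g_1I+\zeta(g_2J+g_3T+g_4S),
$$
where the $g_k$ are independent standard normal variables. Put $R=(g_3^2+g_4^2)^{1/2}$. On the event $\mathcal E=\{g_1^2+\zeta^2g_2^2>\zeta^2R^2\}$, the matrix sign of $\Xi K^{-1}$ is $(g_1I+\zeta g_2J)/(g_1^2+\zeta^2g_2^2)^{1/2}$. On the complement, it is almost surely $(g_3T+g_4S)/R$.

By sign symmetry, $\mathcal A=\nabla^2\phi(0)$ is diagonal in the basis $I,J,T,S$. Gaussian integration by parts gives
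$$
0\le\mathcal A_{II}\le1,\qquad0\le\mathcal A_{TT},\mathcal A_{SS}\le\zeta^{-1}\mathbb E\big[R\,\mathbf 1_{\{|g_1|\le\zeta R\}}\big]\le2,\qquad\mathcal A_{JJ}=\mathbb E\frac{g_2^2\,\mathbf 1_{\mathcal E}}{\sqrt{g_1^2+\zeta^2g_2^2}} .
$$
As $\zeta\to0$, Fatou's lemma and $\mathbb E|g_1|^{-1}=\infty$ show that $\mathcal A_{JJ}\to\infty$. By (8), $\mathcal B_{JJ}=-p<0$. Hence $\operatorname{tr}(\mathcal A\mathcal B)<0$ for small $\zeta$, and Lemma 5 applies. ∎

Multiplying $\Xi$ by a positive constant only rescales $\mathcal A$. The same instance therefore fails for every fixed batch size.

The covariance in this proof was chosen adversarially. If $\delta$ may be close to one, the label noise of a correctly specified model is enough.

**Proposition 3.** *Let $K_0\succ0$ be any $2\times2$ matrix that is not a multiple of $I$, and let $\gamma\ge0$. There are four inputs with second moment $K_0$ and diagonal matrices $H_i\succ0$ with the following property. Suppose that each step draws fresh labels from $\mathcal N(W^\star z_i,H_i^{-1})$ and uses the gradient of their average negative log-likelihood. Then the iterates (11) almost surely have no limit.*

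*Proof of Proposition 3.* The noise $\Xi$ has covariance $\nabla^2f/4$. Put $Q=\operatorname{msgn}(\Xi K^{-1})$. By Gaussian integration by parts, the derivative in Lemma 5 is $D\mapsto4\,\mathbb E[\langle\Xi,D\rangle Q]$.

Since the $H_i$ are diagonal, changing the sign of one row of $\Xi$ preserves its law. It also changes the sign of the same row of $Q$. The derivative is therefore block diagonal across rows, and its first block has trace $4\,\mathbb E\langle\Xi_{1\cdot},Q_{1\cdot}\rangle$. It suffices to make this trace negative.

Choose $y_1\neq0$ that is not an eigenvector of $K$. There is a unit vector $w$ with $w^\top y_1>0>w^\top Ky_1$. Choose $y_2\ne0$ orthogonal to $w$, and set $z_1=Ky_1$ and $z_2=Ky_2$. After shrinking $y_1$ and $y_2$, we can choose $z_3,z_4$ with $\sum_iz_iz_i^\top=4K_0$.

Consider first the degenerate weights $H_1=\operatorname{diag}(\zeta^2,0)$, $H_2=\operatorname{diag}(0,1)$, and $H_3=H_4=0$. The rows of $4\,\Xi K^{-1}$ are then $\zeta g_1y_1^\top$ and $g_2y_2^\top$, with $g_1,g_2$ independent standard normal variables.

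As $\zeta\to0$, the second row of $Q$ becomes parallel to $y_2$, so the first approaches $\pm w^\top$. Its sign is that of $g_1$, because $\Xi K^{-1}Q^\top\succ0$ and $w^\top y_1>0$. By dominated convergence,
$$
4\zeta^{-1}\,\mathbb E\langle\Xi_{1\cdot},Q_{1\cdot}\rangle\to\mathbb E|g_1|\;w^\top Ky_1<0 .
$$
Fix a small $\zeta$, and add a small multiple of $I$ to every $H_i$. The matrix $\Xi$ was almost surely invertible, so the trace stays negative by dominated convergence. Lemma 5 completes the proof. ∎

The first half of the proof of Theorem 4, with $K=I$, shows that Muon converges almost surely on all of these instances.

## 6 Discussion

We have shown that the convergence of Newton–Muon is governed by the comparison of $\delta$ with $2\sqrt\kappa/(\kappa+1)$. Below this value, the method converges. Above it, there are least-squares problems on which it has no limit, and its equilibria are PPAD-hard to approximate. We close with one consequence and three limitations.

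First, the threshold determines how much damping a worst-case guarantee needs. For $\delta>0$, the condition $\delta<\delta_\star$ is equivalent to
$$
\gamma>\frac{\lambda_{\max}(K_0)-\kappa_\star\lambda_{\min}(K_0)}{\kappa_\star-1},\qquad\kappa_\star=\frac{1+\sqrt{1-\delta^2}}{1-\sqrt{1-\delta^2}} .
$$
For example, $\delta=1/2$ calls for a damped condition number below about $13.9$. By Section 4, no smaller bound depending only on $\delta$ and the two extreme eigenvalues suffices. An alternative is the familiar whitened direction $\operatorname{msgn}(\nabla f\,K^{-1/2})K^{-1/2}$. This is Muon in the variable $WK^{1/2}$, so it converges for every $\delta<1$, although it imposes a different constraint.

Second, our negative results concern the worst case. The oscillations in Theorem 2 may have small amplitude, and Proposition 2 still bounds the loss. They do not conflict with the experiments of Du and Su (2026). We have run no experiments, and we do not know whether such oscillations occur in language models.

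Third, we study one layer with fixed inputs and the exact matrix sign. For $\beta>0$, Theorem 2 concerns almost every pair $(W_0,M_{-1})$, and does not single out the usual choice $M_{-1}=0$. Theorem 3 has no such restriction, since it applies to every algorithm.

Fourth, Proposition 3 uses $\delta$ close to one. The exact threshold when the noise covariance is proportional to the Hessian may be larger than $\delta_\star$, and finding it is an open problem.
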